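# Streaming $k$-PCA in Almost Optimal Total Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many operations are needed to find an $\epsilon$-suboptimal $k$-dimensional principal subspace from a stream of bounded samples in $\mathbb R^d$ with eigengap $\Delta$. Arora and Marinov (2019) obtained $\tilde O\big(\frac{dk^2}{\epsilon\Delta^2}\min\{d\Delta,1\}\big)$ after a warm start. For every $\epsilon\le\Delta$ we give a one-pass algorithm that uses $O(dk)$ memory and $\tilde O\big(k^{1.372}(d+1/\Delta)/\epsilon\big)$ operations, initialization included. For any $\gamma>0$, the factor $k^{1.372}$ drops to $k^{1+\gamma}$ when $d$ is large, or when $\epsilon$ is small and $d\cdot\mathrm{poly}(k)$ memory is available. We also prove that every algorithm needs $\Omega\big(k(d+1/\Delta)/\epsilon\big)$ operations. This determines the coefficient of $1/\epsilon$ in the total complexity up to $k^\gamma$ and logarithmic factors.

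## 1 Introduction

Principal component analysis (PCA) looks for the subspace of a given dimension that retains the most variance. In the streaming version we see i.i.d. vectors $x\in\mathbb R^d$ once each, with $\|x\|\le1$ and $C=\mathbb E[xx^\top]$, and we want to solve

$$\text{maximize }\ \langle P,C\rangle\quad\text{over orthogonal projections } P \text{ of rank } k. \tag{1}$$

Let $P^*$ be the maximizer. We call $P$ *$\epsilon$-suboptimal* if $\langle P^*-P,C\rangle\le\epsilon$. Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $C$, and let $\Delta>0$ be a known lower bound on $\lambda_k-\lambda_{k+1}$.

Arora and Marinov (2019) compare methods for Problem 1 by their total number of operations. Their algorithm, MB-RMSG, runs mini-batched stochastic gradient steps on a convex relaxation. Their Theorems 4.2 and 4.3 bring its cost within a factor $k$ of Oja's algorithm, and below it for very small gaps. Their warm start is already $\Delta/8$-suboptimal, so these theorems concern the range $\epsilon\le\Delta$. We work in the same range.

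We show that $d$ and $1/\Delta$ need only be added rather than multiplied, and that the dependence on $k$ can be made almost linear. The table omits logarithmic factors, and $r$ is a constant that depends only on $\gamma>0$.

| Method | Operations | Memory |
|---|---|---|
| MB-RMSG, excluding its warm start | $dk^2\min\{d\Delta,1\}/(\epsilon\Delta^2)$ | $dk^2/\Delta^2$ |
| Oja (Allen-Zhu & Li, 2017) | $dk/(\epsilon\Delta^2)$ | $dk$ |
| **This paper** | $k^{1.372}(d+1/\Delta)/\epsilon$ | $dk$ |
| **This paper** | $k^{1.252}(d+1/\Delta)/\epsilon$ | $dk^2$ |
| **This paper**, $\epsilon\le\Delta/k^{r}$ | $k^{1+\gamma}(d+1/\Delta)/\epsilon$ | $dk^r$ |
| **This paper**, $d\ge k^r/\Delta$ | $k^{1+\gamma}(d+1/\Delta)/\epsilon$ | $dk$ |
| **Lower bound** | $k(d+1/\Delta)/\epsilon$ | any |

The algorithm is a block power method that looks at only a few coordinates of most samples. Subsampling by itself still costs $k$ operations for each coordinate read. To remove that factor, we let a whole block of samples share the same random coordinates, which makes fast matrix multiplication applicable. Sharing creates an error that does not average out within the block, and we cancel it with a control variate.

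## 2 Related Work

The convex relaxation of Problem 1 goes back to Warmuth and Kuzmin (2008). Stochastic gradient methods for it were developed by Arora et al. (2013) and Mianjy and Arora (2018). Arora and Marinov (2019), building on Garber (2018), made these methods provably efficient by keeping their iterates at rank $k$. We keep their problem and assumptions but use a different algorithm.

The block power method was analyzed by Mitliagkas et al. (2013) and Hardt and Price (2014). Oja's algorithm was analyzed by Jain et al. (2016), Allen-Zhu and Li (2017) and Huang et al. (2021), and more recently by Pham et al. (2026) and Xu and Li (2026). Gu et al. (2026) prove gap-free bounds for $k=1$ from second moments alone, and amplify the success probability by geometric aggregation. Buzaglo et al. (2026) obtain regret $\tilde O(\sqrt{kn})$ over $n$ rounds in $O(dk)$ memory. All of these methods multiply every sample by the iterate, at a cost of order $dk$. By Theorem 4.3, no analysis of such a method can give a worst-case bound below $dk/(\epsilon\Delta)$.

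Reading only part of the input is an established idea in low-rank approximation (Frieze et al., 2004; Achlioptas & McSherry, 2007). Bhattacharjee et al. (2026) and Haas et al. (2026) are recent examples. For Problem 1, Gonen et al. (2016) choose coordinates actively and read $\tilde O(dk^2/\epsilon^2)$ entries when $\epsilon$ is small.

Several of our tools are borrowed:

- The control variate is in the spirit of SVRG and VR-PCA (Johnson & Zhang, 2013; Shamir, 2016).
- The coordinates we use for subspaces are those of Allen-Zhu and Li (2017) and Huang et al. (2021).
- Lemma A.1 follows Halko et al. (2011).
- The selection rule is a version of the one of Nemirovski and Yudin (1983) and Hsu and Sabato (2016).
- Phases of halving length were used for last-iterate bounds by Jain et al. (2019).
- The block-cyclic identity in Appendix A.2 comes from Blankenbecler et al. (1981).

## 3 Notation

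We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $s_i(\cdot)$ for the $i$-th largest singular value. For a $d\times k$ matrix $W$, $\mathrm{QR}(W)$ has $k$ orthonormal columns whose span contains the range of $W$. The symbol $\Omega$ always denotes a fresh $d\times k$ standard Gaussian matrix. The letter $c$ denotes positive absolute constants that may change from line to line. Since $\operatorname{Tr}C\le1$, we have $\Delta\le\lambda_k\le1/k$.

We count operations on real numbers, including the drawing of random numbers. The current sample is presented as an array, and reading one coordinate costs one operation. We also treat the convention that each sample costs $d$ on arrival.

For $g\ge k$, fix routines that compute the products $(k\times g)(g\times k)$ and $(g\times k)(k\times k)$ in $O(\phi\,kg)$ operations and $O(kg)$ memory, where $\phi=\phi(k,g)\ge1$. Schoolbook multiplication has $\phi=k$. Let $\omega(r)$ be the exponent of multiplying a $k\times k^r$ matrix by a $k^r\times k$ matrix. It is unchanged by permuting the three dimensions. We use three published facts:

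$$\omega(1)<2.372,\qquad \omega(2)<3.252,\qquad \lim_{r\to\infty}\big(\omega(r)-r\big)=1. \tag{2}$$

They are due to Duan et al. (2023), Le Gall and Urrutia (2018), and Lotti and Romani (1983), respectively. Recursive bilinear algorithms run in linear memory when evaluated depth first. So for any integer $r$ and any $a>\omega(r)-r-1$, we may take $\phi(k,k^r)=k^{a}$.

## 4 Algorithm and Main Result

Fix $\epsilon\le\Delta$, a failure probability $\delta<1/2$, and an integer block size $g$ with $k\le g\le k^2\Delta/\epsilon$. For a large absolute constant $c_0$, put

$$L=\Big\lceil c_0\log\frac{2d}{\epsilon\delta}\Big\rceil,\qquad m=\Big\lceil\frac{L^3k}{\epsilon g}\Big\rceil,\qquad b=mg .$$

Since $g\le k/\epsilon$, we have $L^3k/\epsilon\le b\le2L^3k/\epsilon$. Every estimate below uses fresh samples and fresh randomness.

### 4.1 Power steps with shared masks

Given probabilities $q_1,\dots,q_d$, a *mask* is a random diagonal matrix with independent entries. Its $j$-th entry equals $1/q_j$ with probability $q_j$ and is zero otherwise.

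Let $\Sigma_0,\dots,\Sigma_m$ be the averages of $xx^\top$ over $m+1$ consecutive blocks of $g$ samples, and let $D_i,D_i'$ be independent masks. The *masked estimate* of $C$ is

$$\widehat C=\Sigma_0+\frac1m\sum_{i=1}^m D_i(\Sigma_i-\Sigma_0)D_i'. \tag{3}$$

Block $0$, the *anchor*, is read in full and stored. In block $i\ge1$ we read only the coordinates selected by $D_i$ or $D_i'$. A *full estimate* is the ordinary average of $xx^\top$ over $b$ samples. Neither estimate is formed explicitly.

**Run$(U,n)$.** Apply $U\leftarrow\mathrm{QR}(\widehat CU)$ with $n-1$ masked estimates and then with one full estimate. Return $U$. If the first argument is "random", start from $\mathrm{QR}(\Omega)$.

**Select$(U,n)$.** Generate $L$ candidates by Run$(U,n)$, one at a time. Score each candidate by its median distance to the outputs of $L$ further calls to Run$(U,n)$. Return the candidate with the lowest score. Distance here means Frobenius distance between projections.

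### 4.2 The complete algorithm

**Algorithm 1 (Shared-mask power method)**

1. Let $\bar C_{jj}$ be the average of $x_j^2$ over $b$ samples. Set $h_j=2\bar C_{jj}+2\Delta$.
2. For $t\le L$, let $K_t$ be $\Delta I$ plus the average of $xx^\top$ over $\lceil L^6/\Delta\rceil$ samples. Compute $W=K_L\cdots K_1\Omega$ and $\kappa=2\big(\operatorname{Tr}[(W^\top W)^{-1}]\big)^{-1/(2L)}$.
3. Set $q_j=\min\{1,h_j/\kappa\}$. Let $T$ be the smallest power of two that is at least $8L\kappa/\Delta$.
4. Set $U\leftarrow$ Select$(\text{random},T)$.
5. For $n=T/2,T/4,\dots,1$, set $U\leftarrow$ Select$(U,n)$.
6. Apply $U\leftarrow\mathrm{QR}(\widehat CU)$ with one full estimate. Output $U$, representing $P=UU^\top$.

**Theorem 4.1.** *Let $\epsilon\le\Delta$ and $k\le g\le k^2\Delta/\epsilon$. Algorithm 1 makes one pass and uses $O(dg)$ memory. With probability at least $1-\delta$, its output satisfies $\langle P^*-P,C\rangle\le\epsilon$, and it uses*

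$$\tilde O\Big(\frac{k\lambda_k}{\epsilon\Delta}\Big)\ \text{ samples}\qquad\text{and}\qquad \tilde O\Big(\phi(k,g)\cdot\frac k\epsilon\Big(d+\frac1\Delta\Big)\Big)\ \text{ operations}.$$

**Corollary 4.2.** *For $\epsilon\le\Delta$, the number of operations can be made $\tilde O\big(k^a(d+1/\Delta)/\epsilon\big)$ with $a=1.372$ in memory $O(dk)$, and with $a=1.252$ in memory $O(dk^2)$. Moreover, for every $\gamma>0$ there is an integer $r$ such that $a=1+\gamma$ is attained*

- *in memory $O(dk^r)$ if $\epsilon\le\Delta/k^r$;*
- *in memory $O(dk)$ if $d\ge k^r/\Delta$.*

*The hidden constants in these two cases depend on $\gamma$.*

In the worst case, only the factor $\phi$ and the logarithms could be improved.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2k$, $\Delta\le1/(4k)$ and $\epsilon\le ck\Delta$. Suppose an algorithm reads at most $N$ adaptively chosen coordinates from at most $n$ samples. Suppose it returns an $\epsilon$-suboptimal projection with probability at least $3/4$ for every centered distribution on the unit ball with eigengap at least $\Delta$. Then*

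$$N\ge c\,\frac k\epsilon\Big(d+\frac1\Delta\Big),\qquad n\ge\frac c{\epsilon\Delta}.$$

**Computational cost.** Theorem 4.1 improves the bound for MB-RMSG by a factor of order $(k/\phi)\min\{d,1/\Delta\}^2$. The gain is therefore $\min\{d,1/\Delta\}^2$ even with schoolbook multiplication. Our guarantee holds with high probability, whereas the bound for MB-RMSG in the table comes from a conditional expectation. We also avoid its warm start of $\tilde O(k/\Delta^5)$ samples. Since $k\lambda_k\le1$, our sample count is minimax optimal up to logarithms.

Now suppose that each sample costs $d$ on arrival. Because $k(d+1/\Delta)\le2d/\Delta$, the total cost is $\tilde O(\phi d/(\epsilon\Delta))$, while Theorem 4.3 gives the lower bound $\Omega(d/(\epsilon\Delta))$. The algorithm is thus within $\tilde O(\phi)$ of optimal under either convention.

## 5 Proof sketch

The lemmas of this section are proved in Appendix A. The first says that Steps 1 and 2 find suitable sampling probabilities.

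**Lemma 5.1.** *With probability at least $1-\delta/4$, we have $\lambda_k\le\kappa\le8\lambda_k$ and $h_j\ge C_{jj}+\Delta$ for all $j$.*

We condition on this event from now on. The error of a masked estimate can be large in Euclidean norm. Most of it, however, lies in directions of small variance, which the next power step suppresses. To express this, let $G$ have the same eigenvectors as $C$, with eigenvalues

$$G_j=\min\{1,(\lambda_j+\Delta)/\kappa\}.$$

**Lemma 5.2.** *For either kind of estimate, $N=\widehat C-C$ has mean zero and satisfies $\mathbb E[N^\top GN]\preceq\frac4b(C+\kappa I)$. For a full estimate, the same holds with $I$ in place of $G$.*

The bound does not depend on $g$, so sharing masks costs nothing here. Without the anchor, each block would contribute the error $D_iCD_i'-C$, which does not shrink as the block grows.

In the eigenbasis of $C$, write $C=\operatorname{diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_1$ of size $k$. For $Z\in\mathbb R^{(d-k)\times k}$, let $P(Z)$ be the projection onto the range of $\binom IZ$. Thus $P(0)=P^*$, and an exact power step maps $Z$ to

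$$\Phi Z=\Lambda_2Z\Lambda_1^{-1}.$$

The noise per step is measured by

$$\nu=\frac k{b\lambda_k},\qquad\text{which satisfies}\qquad \nu\kappa/\Delta\le\nu T\le128/L^2. \tag{4}$$

**Lemma 5.3.** *Let $\|Z_0\|_F\le1$ and $n\le T$. With probability at least $0.9$, a run of length $n$ from $P(Z_0)$ ends within distance $c\sqrt{\nu n}$ of $P(\Phi^nZ_0)$.*

**Lemma 5.4.** *With probability at least $0.9$, a run of length $T$ from a random start ends within distance $c\sqrt{\nu T}$ of $P^*$.*

Select turns these into high-probability statements. The phase of length $n$ then adds an error of squared norm $O(\nu n)$, and exactly $n$ power steps follow it. These steps reduce its weight in the objective to $O(\lambda_k/n)$. Each phase therefore contributes $O(\nu\lambda_k)=O(k/b)$, and there are only logarithmically many phases.

## 6 Implementation details

Here we prove the resource bounds in Theorem 4.1 and Corollary 4.2.

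**Drawing masks.** Since $\sum_jh_j\le2+2d\Delta$, the expected support size of a mask is at most

$$\bar s=(2+2d\Delta)/\kappa .$$

All $q_j$ lie in $[\Delta/\kappa,1]$, so we sort the coordinates once into $O(L)$ dyadic classes. Within a class we propose coordinates at the largest probability in that class, using geometric jumps, and thin the proposals to probability $q_j$.

A mask then costs $O(L)$ plus the number of proposals, whose mean is at most $2\bar s$. Proposals are independent. By Chernoff's bound, with probability $1-e^{-L}$ their total over the algorithm is at most twice its mean plus $O(L)$. We may therefore charge each mask for $O(\bar s)$ coordinates.

**One step.** Write $\Sigma_i=X_iX_i^\top$ with $X_i\in\mathbb R^{d\times g}$. Block $i$ contributes

$$(D_iX_i)\big((D_i'X_i)^\top U\big)-(D_iX_0)\big((D_i'X_0)^\top U\big).$$

Its masks are drawn before its samples arrive, so the required rows of $X_i$ are collected in one pass. Cutting $s$ selected rows into groups of $k$, each of the four products costs $O(\phi g(s+k))$. The anchor term costs $O(\phi gd)$, and the QR factorization costs $O(dk^2)$.

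Since $k=O(1/\kappa)=O(\bar s)$, a masked step costs

$$\tilde O(\phi b\bar s+\phi gd+dk^2).$$

A full step, computed in blocks of $g$ samples, costs $O(\phi bd)$. A distance between projections is computed from their bases in $O(dk^2)$ operations.

**Totals.** There are $O(L^2T)=\tilde O(\kappa/\Delta)$ masked steps. Using $\kappa\le8/k$, together they cost

$$\tilde O\Big(\phi b\Big(d+\frac1\Delta\Big)+\frac{\phi gd}{k\Delta}+\frac{dk}\Delta\Big).$$

The last two terms are $O(\phi dk/\epsilon)$, because $g\le k^2\Delta/\epsilon$ and $\epsilon\le\Delta$. The $O(L^3)$ full steps and distance computations, together with Steps 1 and 2, cost $\tilde O(\phi dk/\epsilon)$.

Each power step uses at most $2b$ samples, and Steps 1 and 2 use $\tilde O(b)$. This gives the sample bound. At any time we store the anchor, part of one other block, and a constant number of $d\times k$ matrices, which is $O(dg)$ numbers.

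**Proof of Corollary 4.2.** By (2), choose $r$ such that $\phi(k,k^r)=k^\gamma$ is admissible. The first three claims follow from Theorem 4.1 with $g=k$, $g=k^2$ and $g=k^r$.

For the last claim, take $g=k$ and cut the selected rows into groups of $k^r$ instead of $k$. A product with $s$ rows then costs $O(k^{1+\gamma}(s+k^r))$. If $d\Delta\ge k^r$, then $k^r=O(\bar s)$ and $k^r\le d$. The count above therefore applies with $\phi=k^\gamma$, in memory $O(dk)$. ∎

## 7 Discussion

For small $\epsilon$, the total complexity of Problem 1 is $k(d+1/\Delta)/\epsilon$, up to logarithms and an arbitrarily small power of $k$. This is an asymptotic statement in exact arithmetic. The matrix multiplication algorithms behind it are not practical, and we report no experiments.

**The remaining factor.** With $O(dk)$ memory and moderate $d$, our upper and lower bounds differ by about $k^{\omega(1)-2}$. We do not know whether this factor can be removed without progress on matrix multiplication.

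**Low accuracy.** For $\epsilon>\Delta$ one can run Algorithm 1 with accuracy $\Delta$. We make no claim of optimality in that range.

---

# Supplementary Material

## A Proofs for Algorithm 1

The constants $c$ below do not depend on $c_0$. By (4), we may therefore treat $c\nu T$ and $c\nu\kappa/\Delta$ as being as small as we wish.

### A.1 Preliminaries

We use Bernstein's inequality in the following form. An average of $n$ i.i.d. centered matrices of norm at most $R$ has norm at most $c(\sqrt{vL/n}+RL/n)$ with probability at least $1-2de^{-L}$. This holds in spectral norm for symmetric $d\times d$ matrices with $\|\mathbb EX^2\|\le v$ (Tropp, 2015). It also holds in Frobenius norm when $\mathbb E\|X\|_F^2\le v$ (Pinelis, 1994).

**Lemma A.1.** *Fix $B\in\mathbb R^{d\times d}$ and let $\Gamma=e^{L/2}$. With probability $1-O(d^2/\Gamma)$,*

$$s_k(B)/\Gamma\le s_k(B\Omega)\le\Gamma s_k(B),$$

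*and every orthogonal projection $P$ with $PB\Omega=B\Omega$ satisfies $\|(I-P)B\|\le2\Gamma^2s_{k+1}(B)$.*

*Proof.* Let $V$ hold the top $k$ right singular vectors of $B$. The norm of each row of $(V^\top\Omega)^{-1}$ is distributed as $1/|\mathcal N(0,1)|$, and $\mathbb E\|\Omega\|_F^2=dk$. So with the stated probability, both $\|(V^\top\Omega)^{-1}\|$ and $\|\Omega\|$ are at most $\Gamma$. The first claim follows, using $B^\top B\succeq s_k(B)^2VV^\top$.

For the second claim, put $J=I-\Omega(V^\top\Omega)^{-1}V^\top$. Then $(I-P)B=(I-P)BJ$. Since $V^\top J=0$, we have $\|BJ\|\le s_{k+1}(B)(1+\Gamma^2)$. ∎

Define the norm $\|Z\|_{\rm obj}^2=\sum_{i\le k<j}(\lambda_i-\lambda_j)Z_{ji}^2$.

**Lemma A.2.**

1. *$\|P(Z)-P(Z')\|_F\le\sqrt2\|Z-Z'\|_F$.*
2. *If $\|Z\|\le1$ and $P'$ is a rank-$k$ projection with $\|P'-P(Z)\|_F\le0.1$, then $P'=P(Z')$ for some $Z'$ with $\|Z'-Z\|_F\le2\|P'-P(Z)\|_F$.*
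3. *$\langle P^*-P(Z),C\rangle\le\|Z\|_{\rm obj}^2$.*

*Proof.* The rows of $(I+ZZ^\top)^{-1/2}[-Z,\ I]$ form an orthonormal basis of the kernel of $P(Z)$. Hence

$$\|P(Z)-P(Z')\|_F=\sqrt2\,\big\|(I+ZZ^\top)^{-1/2}(Z'-Z)(I+Z'^\top Z')^{-1/2}\big\|_F ,$$

which gives part 1.

In part 2, $\|P'-P^*\|\le2^{-1/2}+0.1<0.81$. This bounds the sine of the largest principal angle, so $P'=P(Z')$ with $\|Z'\|\le\sqrt2$. The same identity then gives the claim.

For part 3, let $P_{11},P_{22}$ be the diagonal blocks of $P(Z)$. Since both projections have trace $k$,

$$\langle P^*-P(Z),C\rangle=\langle I-P_{11},\Lambda_1-\lambda_kI\rangle+\langle P_{22},\lambda_kI-\Lambda_2\rangle .$$

Now use $I-P_{11}\preceq Z^\top Z$ and $P_{22}\preceq ZZ^\top$. ∎

### A.2 Sampling probabilities

*Proof of Lemma 5.1.* The bound on $h_j$ is immediate if $C_{jj}\le\Delta$. Otherwise Chernoff's bound gives $2\bar C_{jj}\ge C_{jj}$ except with probability $e^{-b\Delta/8}$.

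We turn to $\kappa$. Put $K=C+\Delta I$, $\tau=\lambda_k+\Delta$ and $B=K_L\cdots K_1$. Bernstein's inequality with $R=v=1/\Delta$ shows that, except with probability $2dLe^{-L}$,

$$\|K^{-1/2}(K_t-K)K^{-1/2}\|\le cL^{-5/2}\le\frac1{16L^2}\quad\text{for all }t. \tag{5}$$

We claim that (5) implies $\tau^L/2\le s_k(B)\le2\tau^L$.

On $(\mathbb R^d)^L$, let $S(w_1,\dots,w_L)=(w_2,\dots,w_L,-w_1)$, and let $d\times d$ matrices act blockwise. Define

$$\mathcal M=\tau S-\operatorname{diag}(K_1,\dots,K_L),\qquad\mathcal M_0=\tau S-K,\qquad H=K+\tau I.$$

The matrix $H^{-1/2}\mathcal M_0H^{-1/2}$ is normal. Its eigenvalues have the form $(1-a)e^{i\theta}-a$, where $a\in[0,1]$ and $\theta$ is an odd multiple of $\pi/L$. Multiplying by $e^{-i\theta/2}$ and taking imaginary parts shows that their modulus is at least $|\sin(\theta/2)|\ge1/L$.

By (5), $\|H^{-1/2}(\mathcal M-\mathcal M_0)H^{-1/2}\|\le1/(16L^2)$. A Neumann series now shows that $\mathcal M$ is invertible and that

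$$\tau\|\mathcal M^{-1}-\mathcal M_0^{-1}\|\le\|H^{1/2}(\mathcal M^{-1}-\mathcal M_0^{-1})H^{1/2}\|\le1/8 .$$

Solving $\mathcal Mw=(0,\dots,0,y)$ by substitution gives $-\tau(I+B/\tau^L)w_1=y$. Thus $Q=(I+B/\tau^L)^{-1}$ exists and is a block of $-\tau\mathcal M^{-1}$. Comparing with the same block for $\mathcal M_0$, we get

$$\big\|Q-(I+(K/\tau)^L)^{-1}\big\|\le1/8,\qquad BQ=\tau^L(I-Q).$$

For a unit vector $z$ in the span of eigenvectors $1,\dots,k$ of $C$, it follows that $\|Qz\|\le5/8$ and hence $\|(I-Q)z\|\ge3/8$. For a unit vector in the span of eigenvectors $k,\dots,d$, the same bounds hold with $Q$ and $I-Q$ exchanged. The Courant–Fischer theorem, applied to the images of these two subspaces under $Q$, proves the claim.

By Lemma A.1, the number $\big(\operatorname{Tr}[(W^\top W)^{-1}]\big)^{-1/2}$ is within a factor $2\sqrt k\,\Gamma\le2^L$ of $\tau^L$. Hence $\tau\le\kappa\le4\tau$, and $\lambda_k\le\tau\le2\lambda_k$. For large $c_0$, the failure probabilities sum to at most $\delta/4$. ∎

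### A.3 Variance of the masked estimate

*Proof of Lemma 5.2.* Let $R_i=\Sigma_i-C$. Since $\|x\|\le1$, we have $\mathbb ER_i^2\preceq C/g$. The same computation gives $\mathbb EN^2\preceq C/b$ for a full estimate, which settles that case because $G\preceq I$.

For a masked estimate,

$$N=\frac1m\sum_{i=1}^mD_iR_iD_i'-\frac1m\sum_{i=1}^m\big(D_iR_0D_i'-R_0\big).$$

All $2m$ terms are centered, and all cross terms in $\mathbb E[N^\top GN]$ vanish. Indeed, for $i\ge1$ the centered matrix $R_i$ appears in only one term and is independent of everything else. The terms of the second sum are independent and centered given $R_0$. Subtracting a conditional mean only decreases a second moment, so

$$\mathbb E[N^\top GN]\preceq\frac2m\,\mathbb E\big[D_1'R_1D_1GD_1R_1D_1'\big].$$

In the original coordinates, every symmetric matrix $M$ satisfies

$$\mathbb E[DMD]=M+\operatorname{diag}\big((q_j^{-1}-1)M_{jj}\big).$$

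From $G\preceq I$ and $G\preceq(C+\Delta I)/\kappa$, the $j$-th diagonal entry of $G$ is at most $q_j$. Hence $\mathbb E[DGD]\preceq2I$. Also $C_{jj}\le\kappa q_j$ whenever $q_j<1$, so $\mathbb E[DCD]\preceq C+\kappa I$.

Taking expectations over $D_1$, then $R_1$, then $D_1'$ gives the bound $\frac4{mg}(C+\kappa I)$. ∎

### A.4 Convergence from a warm start

From here on we work in the eigenbasis of $C$. For a matrix whose rows are indexed by eigenvectors, let $\|Y\|_G^2=\sum_jG_j\|Y_{j,:}\|^2$, with inner product $\langle\cdot,\cdot\rangle_G$. The map $\Phi$ is a contraction in both $\|\cdot\|_G$ and $\|\cdot\|_F$. From $\lambda_k\le\kappa\le8\lambda_k$ we obtain

$$\Delta/\kappa\le G_j\le1,\qquad G_i\ge1/8\ \text{ for } i\le k,\qquad\|\Phi Z\|_F\le3\|Z\|_G. \tag{6}$$

The last inequality uses $(\lambda_j/\lambda_k)^2\le8G_j$ for $j>k$.

*Proof of Lemma 5.3.* Let $C+N_t$ be the estimate used in step $t$, and let $\mathbb E_{t-1}$ denote expectation given the earlier steps. Define

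$$E_t=\binom{F_t}{F_t'}=N_t\binom I{Z_{t-1}}\Lambda_1^{-1},\qquad e_t=\|E_t\|_G,\qquad\xi_t=F_t'-(\Phi Z_{t-1})F_t .$$

By (6), $\|F_t\|\le3e_t$. Both $F_t$ and $\xi_t$ are conditionally centered. When $I+F_t$ is invertible, direct multiplication gives

$$(C+N_t)\binom I{Z_{t-1}}=\binom I{Z_t}(I+F_t)\Lambda_1,\qquad Z_t=\Phi Z_{t-1}+\xi_t(I+F_t)^{-1}. \tag{7}$$

Lemma 5.2 yields

$$\mathbb E_{t-1}e_t^2\le\frac{36}{b\lambda_k}\big(k+\|Z_{t-1}\|_F^2\big)\le v_t:=36\nu\big(1+\|Z_{t-1}\|_F^2\big). \tag{8}$$

Put $W_t=Z_t-\Phi^tZ_0$. Let $\mathcal S_t$ be the event that $e_s\le1/6$ and $\|W_s\|_G\le1$ for all $s\le t$. On $\mathcal S_{t-1}$ we have

$$\|Z_{t-1}\|_G\le2,\qquad\|\Phi Z_{t-1}\|_F\le6,\qquad\|\xi_t\|_G\le7e_t.$$

If also $e_t\le1/6$, then $\|(I+F_t)^{-1}\|\le2$.

*The Frobenius norm is bounded on average.* On $\mathcal S_t$, (6) and (7) give $\|Z_t\|_F\le6+14e_t\sqrt{\kappa/\Delta}$. So $a_t=\mathbb E[\mathbf 1_{\mathcal S_t}(1+\|Z_t\|_F^2)]$ satisfies

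$$a_t\le73+c(\nu\kappa/\Delta)\,a_{t-1}\le73+a_{t-1}/2 .$$

Since $a_0\le2$, we have $a_t\le146$ for all $t$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal S_{t-1}}v_t]\le c\nu. \tag{9}$$

*The weighted error grows slowly.* Let $u_t=\|W_t\|_G^2$ on $\mathcal S_t$, and $u_t=1$ otherwise. On $\mathcal S_{t-1}$ we claim that

$$u_t\le u_{t-1}+2\langle\Phi W_{t-1},\xi_t\rangle_G+280e_t^2 .$$

If $e_t\le1/6$, then $u_t\le\|W_t\|_G^2$. The claim follows by expanding the squared norm of $W_t=\Phi W_{t-1}+\xi_t(I+F_t)^{-1}$ and using $(I+F)^{-1}=I-F(I+F)^{-1}$ in the cross term. If $e_t>1/6$, the right side is at least $280e_t^2-14e_t\ge1$.

Outside $\mathcal S_{t-1}$ we have $u_t=u_{t-1}$. The inner product is conditionally centered, so (8) and (9) give $\mathbb Eu_t\le c\nu t$.

*The last step.* On $\mathcal S_n$, (6) and (7) give $\|W_n\|_F\le3\|W_{n-1}\|_G+14\|E_n\|_F$. Step $n$ uses a full estimate, so $\mathbb E_{n-1}\|E_n\|_F^2\le v_n$. We conclude that

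$$\mathbb P(\mathcal S_n^c)\le c\nu n,\qquad\mathbb E\big[\mathbf 1_{\mathcal S_n}\|W_n\|_F^2\big]\le c\nu n. \tag{10}$$

Markov's inequality and Lemma A.2(1) finish the proof. ∎

### A.5 Convergence from a random start

*Proof of Lemma 5.4.* Let $B_t=(C+N_t)\cdots(C+N_1)$. We compare the actual run with a reference run that uses the same estimates but starts at $Z_0=0$. The notation of Appendix A.4 refers to this reference run.

On $\mathcal S_t$, define $A_t$ and $Y_t$ by

$$B_t\binom I0=\binom I{Z_t}A_t,\qquad Y_t=[-Z_t,\ I]\,B_t .$$

We will show that $A_T$ is large and $Y_T$ is small. We use the decomposition

$$B_t=\binom I{Z_t}[I,\ 0]\,B_t+\binom0{Y_t}. \tag{11}$$

*Growth of $A_t$.* By (7), $A_t^{-1}=J(I+F_t)^{-1}$ with $J=A_{t-1}^{-1}\Lambda_1^{-1}$. On $\mathcal S_t$, expanding the inverse gives

$$\|A_t^{-1}\|_F^2\le\|J\|_F^2-2\langle J,JF_t\rangle+c\|J\|_F^2e_t^2 .$$

For $c\ge9$ the right side is nonnegative on all of $\mathcal S_{t-1}$. Hence, on $\mathcal S_{t-1}$,

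$$\mathbb E_{t-1}\big[\mathbf 1_{\mathcal S_t}\|A_t^{-1}\|_F^2\big]\le\lambda_k^{-2}\exp(cv_t)\|A_{t-1}^{-1}\|_F^2. \tag{12}$$

*Growth of $Y_t$.* Equations (7) and (11) give

$$Y_t=\Lambda_2Y_{t-1}+[-Z_t,\ I]\,\Psi_t,\qquad\Psi_t=N_t\binom0{Y_{t-1}}.$$

Put $f=\|\Psi_t\|_G$ and $y=\|\Lambda_2Y_{t-1}\|_G$. Lemma 5.2 gives $\mathbb E_{t-1}f^2\le36\nu\lambda_k^2\|Y_{t-1}\|_F^2$. On $\mathcal S_t$ we have $\|[-Z_t,\ I]\Psi_t\|_G\le7f$ and $\|Z_t-\Phi Z_{t-1}\|_G\le14e_t$. Therefore

$$\|Y_t\|_G^2\le y^2+2\big\langle\Lambda_2Y_{t-1},[-\Phi Z_{t-1},\ I]\Psi_t\big\rangle_G+c(y^2e_t^2+f^2).$$

On $\mathcal S_{t-1}$, the inner product is conditionally centered and at most $7yf$ in absolute value. For $c\ge49$ the right side is thus nonnegative on $\mathcal S_{t-1}$, and

$$\mathbb E_{t-1}\big[\mathbf 1_{\mathcal S_t}\|Y_t\|_G^2\big]\le(1+cv_t)\sum_{j>k}\big(G_j\lambda_j^2+c\nu\lambda_k^2\big)\|(Y_{t-1})_{j,:}\|^2 .$$

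Let $\bar\lambda=\lambda_k-\Delta/2$, so that $\bar\lambda\ge\max\{\lambda_{k+1},\lambda_k/2\}$. Each coefficient in the sum is at most $(1+c\nu)\bar\lambda^2G_j$, for the following reasons.

- If $\lambda_j\ge\lambda_k/4$, then $G_j\ge1/32$, which absorbs the second term.
- If $\lambda_j<\lambda_k/4$, then $\lambda_j^2\le\bar\lambda^2/4$, and $c\nu\lambda_k^2\le\frac34\bar\lambda^2G_j$ by (4) and (6).

Since $\nu\le v_t$, we obtain on $\mathcal S_{t-1}$

$$\mathbb E_{t-1}\big[\mathbf 1_{\mathcal S_t}\|Y_t\|_G^2\big]\le\bar\lambda^2\exp(cv_t)\|Y_{t-1}\|_G^2. \tag{13}$$

*Conclusion.* By (12) and (13), multiplying either $\lambda_k^{2t}\|A_t^{-1}\|_F^2$ or $\bar\lambda^{-2t}\|Y_t\|_G^2$ by $\mathbf 1_{\mathcal S_t}\exp(-c\sum_{s\le t}v_s)$ produces a nonnegative supermartingale. Both start at a value of at most $d$.

Apply Markov's inequality to these two processes, to (9), and to (10). With probability at least $0.95$, the event $\mathcal S_T$ holds, $c\sum_{t\le T}v_t\le1$, and

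$$\|Z_T\|_F\le c\sqrt{\nu T},\qquad\|Y_T\|_G\,\|A_T^{-1}\|\le cd\,(\bar\lambda/\lambda_k)^T\le cd\,e^{-4L}.$$

The first term of (11) has rank at most $k$, so $s_{k+1}(B_T)\le\sqrt{\kappa/\Delta}\,\|Y_T\|_G$. The output $P$ of the actual run satisfies $PB_T\Omega=B_T\Omega$, and $\Omega$ is independent of $B_T$. By Lemma A.1, outside a further event of probability at most $0.05$,

$$\Big\|(I-P)\binom I{Z_T}\Big\|\le\|(I-P)B_T\|\,\|A_T^{-1}\|\le cd\sqrt{\kappa/\Delta}\;e^{-3L}.$$

Both $P$ and $P(Z_T)$ have rank $k$, so $\|P-P(Z_T)\|_F$ is at most $\sqrt{2k}$ times this quantity. For large $c_0$ it is therefore at most $e^{-L}\le\sqrt{\nu T}$. Lemma A.2(1) completes the proof. ∎

### A.6 Putting everything together

*Proof of Theorem 4.1.* Section 6 gave the resource bounds, so it remains to bound the suboptimality.

*Selection.* Suppose that, given its input, each run ends within distance $\varrho$ of some $\bar P$ with probability at least $0.9$. Call such runs good. By Hoeffding's inequality, except with probability $0.1^L+Le^{-0.32L}$, some candidate is good and every candidate has a strict majority of good comparison runs.

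A good candidate then has score at most $2\varrho$, and so does the winner. The winner is therefore within $2\varrho$ of some good run, and within $3\varrho$ of $\bar P$.

*The phases.* Apply this with Lemma 5.4 in Step 4 and with Lemma 5.3 in Step 5. By Lemma A.2(2), the phase of length $n$ ends at $P(Z^{(n)})$, where

$$Z^{(T)}=\zeta_T,\qquad Z^{(n)}=\Phi^nZ^{(2n)}+\zeta_n,\qquad\|\zeta_n\|_F\le c\sqrt{\nu n}.$$

Summing a geometric series gives $\|Z^{(n)}\|_F\le c\sqrt{\nu T}\le1$. So the hypotheses of these lemmas hold inductively.

For $Z=Z^{(1)}$, unrolling the recursion gives

$$\Phi Z=\sum_{n\in\{1,2,4,\dots,T\}}\Phi^n\zeta_n .$$

For $i\le k<j$ and $u=\lambda_j/\lambda_i$,

$$(\lambda_i-\lambda_j)u^{2n}=\lambda_j(1-u)u^{2n-1}\le\frac{\lambda_k}{2n}.$$

Thus $\|\Phi^n\zeta_n\|_{\rm obj}\le c\sqrt{\nu\lambda_k}=c\sqrt{k/b}$. There are at most $L$ phases, so

$$\|\Phi Z\|_{\rm obj}\le cL\sqrt{k/b}. \tag{14}$$

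*Step 6.* Let $N$ be the error of the last estimate, and put

$$M=\binom{M_1}{M_2}=N\binom IZ\Lambda_1^{-1/2}.$$

Given $Z$, this is an average of $b$ i.i.d. centered matrices. Each has Frobenius norm at most $3/\sqrt{\lambda_k}$ and second moment at most $k+\|Z\|_F^2\le2k$. Since $b\lambda_k\ge L^3k$, Bernstein's inequality gives

$$\|M\|_F\le c\sqrt{kL/b}\le\sqrt{\lambda_k}/2 .$$

By (7), the output is $P(Z^+)$, where

$$(Z^+-\Phi Z)\Lambda_1^{1/2}=\big(M_2-(\Phi Z)M_1\big)\big(I+\Lambda_1^{-1/2}M_1\big)^{-1}.$$

Since $\|X\|_{\rm obj}\le\|X\Lambda_1^{1/2}\|_F$ for every $X$, we get $\|Z^+-\Phi Z\|_{\rm obj}\le4\|M\|_F$. Combining this with (14) and Lemma A.2(3),

$$\langle P^*-P(Z^+),C\rangle\le cL^2k/b\le c\epsilon/L\le\epsilon .$$

Apart from the event in Lemma 5.1, the exceptional events have total probability at most $\mathrm{poly}(d,L)e^{-cL}$. This is below $\delta/2$ for large $c_0$. ∎

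## B Proof of the lower bound

*Proof of Theorem 4.3.* We use Assouad's method. Choose an integer $p\in[k,d-k]$ and a number $w$ such that

$$\tfrac14\le wp\le\tfrac12,\qquad\rho:=\frac1{2k}-w\ge\Delta .$$

Set $\beta^2=800k\rho\epsilon$. Since $\epsilon\le ck\rho$ and $k\rho\le1/2$, both $\beta$ and $\beta/(k\rho)$ are small when the constant in the theorem is small.

**The distributions.** Fix $\Theta\in\{\pm1\}^{p\times k}$. Draw a uniform label $i\in[k]$ and a uniform sign $\sigma$. Given $i$, draw independent signs $y_1,\dots,y_p$ with $\mathbb Ey_j=\beta\Theta_{ji}$. Let

$$x=\sigma\big(\mathbf e_i/\sqrt2,\ \sqrt w\,y,\ 0\big)\in\mathbb R^k\times\mathbb R^p\times\mathbb R^{d-k-p},$$

where $\mathbf e_i$ is the $i$-th standard basis vector. This vector is centered and has norm at most one. With $\eta=\beta\sqrt{w/2}/k$, the nonzero part of its covariance is

$$C=\begin{pmatrix}I/(2k)&\eta\Theta^\top\\ \eta\Theta&w(1-\beta^2)I+w\beta^2\Theta\Theta^\top/k\end{pmatrix}.$$

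The upper left block shows that $\lambda_k\ge1/(2k)$. Removing $w(1-\beta^2)I$ from the lower right block leaves a matrix of rank $k$, so $\lambda_{k+1}\le w$. The eigengap is therefore at least $\rho$.

**A good projection reveals $\Theta$.** Let $\Theta$ be uniformly random. Since $p\ge k$, we have $\|\Theta\|=O(\sqrt p)$ with probability at least $0.95$ (Vershynin, 2018, Theorem 4.4.5). Assume this event.

In the singular bases of $\Theta$, the matrix $C$ splits into one $2\times2$ block for each singular value $s$, together with eigenvalues that are at most $w$. In such a block, the off-diagonal entry is $\eta s=O(\beta/k)$, and the diagonal entries differ by $\rho'=\rho+O(\beta^2/k)$. The top eigenvalue of each block is at least $1/(2k)$, so $P^*$ is the sum of the top eigenprojections of the blocks.

Each of these eigenprojections has off-diagonal entry

$$\frac{\eta s}{\sqrt{\rho'^2+4\eta^2s^2}}\in\Big[0.9\,\frac{\eta s}\rho,\ 1.1\,\frac{\eta s}\rho\Big].$$

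So the $p\times k$ block of $P^*$ in the position of $\eta\Theta$ satisfies

$$\|P^*_{21}-(\eta/\rho)\Theta\|_F\le0.1\,(\eta/\rho)\sqrt{pk}.$$

Every rank-$k$ projection satisfies $\langle P^*-P,C\rangle\ge\rho\langle P^*,I-P\rangle=\frac\rho2\|P-P^*\|_F^2$. If $P$ is $\epsilon$-suboptimal, the choice of $\beta$ therefore gives

$$\|P_{21}-P_{21}^*\|_F^2\le\epsilon/\rho\le0.01\,(\eta/\rho)^2pk .$$

The signs of $P_{21}$ then disagree with $\Theta$ in at most a fraction $0.04$ of the positions. Overall, the expected fraction of wrong signs is at most $0.04+0.05+0.25=0.34$.

**Recovering $\Theta$ takes many reads.** Give the algorithm the label and the sign $\sigma$ of every sample for free. Let $N_{ji}$ be the number of samples with label $i$ in which it reads $y_j$.

By the chain rule, the Kullback–Leibler divergence between the transcripts under $\Theta$ and under $\Theta$ with entry $(j,i)$ flipped equals

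$$\beta\log\frac{1+\beta}{1-\beta}\;\mathbb E_\Theta N_{ji}\le3\beta^2\,\mathbb E_\Theta N_{ji}.$$

Put $\bar N=\mathbb E\sum_{j,i}N_{ji}$, so that $\bar N\le\min\{N,pn\}$. By the inequalities of Pinsker and Jensen, the expected fraction of wrong signs is at least

$$\frac12\Big(1-\sqrt{\frac{3\beta^2\bar N}{2pk}}\Big).$$

Comparing with $0.34$ gives

$$\min\{N,pn\}\ge\frac{c\,pk}{\beta^2}\ge\frac{c\,p}{\epsilon\rho}.$$

**Two choices of parameters.** Taking $p=k$ and $w=1/(2k)-\Delta$ gives $\rho=\Delta$. Hence $N\ge ck/(\epsilon\Delta)$ and $n\ge c/(\epsilon\Delta)$. Taking $p=d-k$ and $w=1/(4p)$ gives $1/(4k)\le\rho\le1/(2k)$, and hence $N\ge cdk/\epsilon$. Averaging the two bounds on $N$ proves the theorem. ∎
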